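# LEAST SQUARES POLYNOMIAL ALGORITHMS TO IDENTIFY HAMMERSTEIN SYSTEMS WITH AN ARBITRARY INPUT DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-linearity of a stable Hammerstein system is recovered with polynomials orthogonalized on the observed inputs. The inputs are independent and have a common, arbitrary density, possibly without any moments. The characteristic is square integrable with respect to this density. The noise is stationary and independent of the input, has finite variance, and its sample mean tends to zero. An average of least squares fits with one tuning parameter $T(n)$ converges in probability at almost every point, for all such systems, if and only if $T(n)\to\infty$ and $T(n)/n\to0$. For the ordinary least squares polynomial of degree $q(n)$, a necessary and sufficient condition is given for convergence in probability at a random input point. Under heavy tails the degree must grow fast enough. For a Cauchy input the condition is $q(n)/\sqrt n\to\infty$ and $q(n)/n\to0$.

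**Key Words.** Hammerstein system, non-parametric identification, orthogonal polynomials, least squares, heavy tails, sampling inequality.

## 1. INTRODUCTION

We recover the memoryless part of a Hammerstein system from observations of the input and output of the whole cascade. The classical method fits a polynomial by least squares, see Chang and Luus [3]. Since the characteristic need not be a polynomial, non-parametric algorithms were later developed, see Greblicki [9], Pawlak [17] and Zi-Qiang [22].

Greblicki and Śliwiński [11] gave a common treatment of the orthogonal series algorithms. There the series is chosen according to the range of the input, and each series has its own condition on the number $q$ of terms. The conditions stated for the Legendre, Laguerre and Hermite series are $q^2/n\to0$, $q^6/n\to0$ and $q^{5/3}/n\to0$, at points where the characteristic and the input density are differentiable. Kernel regression, by contrast, converges almost everywhere under one condition for all input laws, see Greblicki, Krzyżak and Pawlak [10]. We ask whether a global polynomial can do the same for all densities, and when ordinary polynomial fitting is consistent.

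The theory of least squares meets two obstacles here. The first is instability. Even for a density bounded away from zero on an interval, the pointwise results of Newey [16] require $q^3/n\to0$, and those of Belloni *et al.* [2] require $q^2\log q/n\to0$; see also Cohen, Davenport and Leviatan [4]. The second is approximation. Distribution-free bounds on the integrated error of truncated or modified fits allow larger $q$, see [7, 12, 15]. They give consistency only for characteristics that polynomials approximate in mean square. For a log-normal input the polynomials are not dense, and for a Cauchy input no non-constant polynomial is even integrable.

We overcome both obstacles for the systems of Section 2, whose input is white and has a density. Theorem 1 gives one polynomial algorithm and one necessary and sufficient condition for its convergence in probability at almost every point. The condition is the same for all densities, whether on an interval, a half line or the whole line. Theorem 2 characterizes the degrees for which the ordinary fit converges in probability at a random input point. Such degrees exist for every density, and we determine them explicitly for power tails.

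Orthogonalization on the sample was used for Haar-type functions by Kohler [13]. De la Vallée Poussin means of least squares fits appear, for regular designs, in [20, 23]. Deriving summability from a bound on the Christoffel function is classical, see Freud [8]. Máté, Nevai and Totik [14] and Totik [21] obtained such bounds for a fixed measure under Szegő-type conditions. Our main tool, Lemma 8, is instead an inequality for the random empirical measure, valid up to any degree $o(n)$. Its proof uses the constrained energy problem of Rakhmanov [18] and Dragnev and Saff [6]. The leave-one-out step in Lemma 2 is standard [7, 15].

## 2. THE IDENTIFIED SYSTEM

The inputs $U_j$, $j\in\mathbb Z$, are independent with a common law $\nu$, which has a density $f$ on the real line. Nothing else is assumed about $f$. The output is

$$Y_j=\sum_{d=1}^\infty \kappa_d\,m(U_{j-d})+Z_j,\qquad \sum_{d=1}^\infty|\kappa_d|<\infty,\qquad \mathrm E\,m^2(U_0)<\infty .$$

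This includes all stable state-space dynamics considered in [11]. The noise is stationary, has zero mean and finite variance, and is independent of the input. We also assume that

$$\bar Z_n=\frac1n\sum_{j=1}^nZ_{j+1}\to0\quad\text{in probability},$$

which excludes only a random constant offset. A system with these properties is called *admissible*.

From the pairs $(U_j,Y_{j+1})$, $j=1,\dots,n$, we estimate

$$\mu(u)=\mathrm E\{Y_{j+1}\mid U_j=u\}=\alpha m(u)+\beta,$$

where $\alpha=\kappa_1$ and $\beta=\mathrm E\,m(U_0)\sum_{d\ge2}\kappa_d$.

Below, $U$ is a further variable with law $\nu$, independent of all others. The Lebesgue measure of a set $A$ is $|A|$, and $\mathrm i$ is the imaginary unit. Constants $C$ may change from line to line, but depend neither on $n$ nor on the sample.

## 3. BASIC ALGORITHMS

Let $\nu_n$ be the empirical measure of $U_1,\dots,U_n$, and let $\|\cdot\|_n$ be the norm of the complex space $L^2(\nu_n)$. The inputs are almost surely distinct. Hence there are real polynomials $p_0=1,p_1,\dots,p_{n-1}$, with $\deg p_k=k$, orthonormal in this space. Put

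$$\hat a_k=\frac1n\sum_{j=1}^nY_{j+1}p_k(U_j).$$

For a non-random degree $q=q(n)\le n-1$, the ordinary least squares polynomial is

$$\tilde\mu(u)=\sum_{k=0}^{q}\hat a_kp_k(u). \tag{1}$$

Let $\Pi_q$ be the space of complex polynomials of degree at most $q$. Define

$$K_q(z)=\sum_{k=0}^q|p_k(z)|^2=\max_{0\ne p\in\Pi_q}\frac{|p(z)|^2}{\|p\|_n^2},\qquad \tau_q=\log K_q(\mathrm i). \tag{2}$$

Then $0=\tau_0<\tau_1<\dots<\tau_{n-1}$. For a fixed measure, divergence of $K_q(\mathrm i)$ is the classical test for determinacy of the moment problem [1]. Here $\tau_q$ is computed from the sample, and $1/\tau_q$ will play the role of a bandwidth.

Let $\chi(x)=\min\{1,\max(2-x,0)\}$, and let $T=T(n)>0$ be non-random. The averaged algorithm is

$$\hat\mu(u)=\sum_{k=0}^{n-1}\chi(\tau_k/T)\,\hat a_kp_k(u). \tag{3}$$

It is the mean, over $x\in[T,2T]$, of the least squares polynomials of degree $\max\{k:\tau_k\le x\}$. It uses no information about $f$ or its support.

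## 4. CONVERGENCE OF THE BASIC ALGORITHMS

At a point $u$, each algorithm has the form $n^{-1}\sum_j\Phi(U_j)Y_{j+1}$, where

$$\Phi(v)=\sum_k c_kp_k(u)p_k(v),\qquad \int\Phi\,d\nu_n=1.$$

Here $c_k=1_{\{k\le q\}}$ for (1), and $c_k=\chi(\tau_k/T)$ for (3). By Lemma 9 in the Appendix, the error equals

$$\int\Phi(v)\,[\mu(v)-\mu(u)]\,d\nu_n(v)+\bar Z_n+O_P\big(\|\Phi\|_n/\sqrt n\big). \tag{4}$$

This also holds with $u=U$.

Call $u$ *good* if it is regular, in the sense of Appendix B, for the set $\{f\ge\theta\}$ with some $\theta>0$. By Lemma 7, $\nu$-almost every point is good. Let $u$ be good, and let $S\to\infty$ and $S/n\to0$. Apply Lemma 8 with $S$ in place of $T$, $b=0$ and $\lambda=\theta n/S$. With probability tending to one, all polynomials $\varphi$ then satisfy

$$|\varphi(u)|\le C\Big(S\int_{u-2}^{u+2}|\varphi|^2d\nu_n\Big)^{1/2}+Ce^{-S}\max_{|z-u|=2}|\varphi(z)|. \tag{5}$$

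The last term can be omitted if $\deg\varphi\le S$.

We first show that the kernel of (3) is concentrated within a distance of order $1/T$ from $u$.

**Lemma 1** *Let $u$ be good, $T\to\infty$ and $T/n\to0$. Put $\delta(v)=\min(1,|v-u|)$. With probability tending to one, the kernel of (3) satisfies*

$$\int\Phi^2(v)\,[1+T^2\delta^2(v)]\,d\nu_n(v)\le CT. \tag{6}$$

**Proof.** Let $q$ be the largest index with $\tau_q<3T$. Let $s$ be the projection of $1/(v-\mathrm i)$ on $\Pi_q$ in $L^2(\nu_n)$, and put $\pi(z)=1-(z-\mathrm i)s(z)$. Then $\|s\|_n\le1$. By (13),

$$\|\pi(v)/(v-\mathrm i)\|_n\le e^{-3T/2},$$

the left side being zero if $q=n-1$.

By Lemma 4 there is $C_1$ such that $\pi$, and every $p\in\Pi_q$ with $\|p\|_n\le1$, are bounded by $e^{C_1T}$ on $|z-u|=2$. Inequality (5) with $S=(C_1+2)T$ therefore gives, with probability tending to one,

$$K_q(u)\le CT,\qquad |\pi(u)|\le C\sqrt T\,e^{-3T/2}. \tag{7}$$

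In particular, $\|\Phi\|_n^2\le CT$.

Let $R$ and $X$ be the operators of Lemma 5. Put $r=1/(u-\mathrm i)$ and $\Psi=\sum_{k\le q}p_k(u)p_k$. Then $\Phi=X\Psi$, and

$$(R-r)\Phi=(RX-XR)\Psi+X(R-r)\Psi .$$

By Lemma 5 and (7), the first term has norm at most $C/\sqrt T$.

For the second term, let $k\le q$ and write

$$\frac{p_k(v)}{v-\mathrm i}=\frac{p_k(v)-p_k(\mathrm i)}{v-\mathrm i}+\frac{p_k(\mathrm i)}{v-\mathrm i}.$$

Integration against $\Psi$ evaluates members of $\Pi_q$ at $u$. Hence

$$\int p_k\,(R-r)\Psi\,d\nu_n=p_k(\mathrm i)\,[s(u)-r]=-r\,p_k(\mathrm i)\,\pi(u).$$

Since $\sum_{\tau_k<2T}|p_k(\mathrm i)|^2\le e^{2T}$, the second term has norm at most $e^T|\pi(u)|\le C/\sqrt T$.

Thus $\|(R-r)\Phi\|_n^2\le C/T$. It remains to note that

$$\Big|\frac1{v-\mathrm i}-r\Big|=\frac{|v-u|}{\sqrt{(1+u^2)(1+v^2)}}\ge\frac{\delta(v)}{C}.\qquad\blacksquare$$

We turn to the ordinary fit. Add $U$ to the sample and let $h$ be its leverage, that is, its diagonal entry in the matrix of the projection on $\Pi_q$. The Sherman–Morrison formula and exchangeability give

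$$h=\frac{K_q(U)}{n+K_q(U)},\qquad \mathrm E\,h=\frac{q+1}{n+1}.$$

Consequently, also along any subsequence,

$$K_q(U)/n\to0\ \text{ in probability}\iff q/n\to0. \tag{8}$$

**Lemma 2** *Let $q/n\to0$, and let $\tau_q\to\infty$ in probability. Let $g\in L^2(\nu)$, and let $s$ be its projection on $\Pi_q$ in $L^2(\nu_n)$. Then $s(U)-g(U)\to0$ in probability.*

**Proof.** Primes refer to the sample enlarged by $U$. For $p\in\Pi_q$, (2) gives $(\|p\|')^2\le\|p\|_n^2/(1-h)$. Hence $\tau_q'\ge\tau_q+\log(1-h)\to\infty$ in probability.

Apply Lemma 5 to the enlarged sample with $T=\tau_q'/2$. The range of $X$ lies in $\Pi_q$, and $X1=1$. For each fixed integer $a\ge1$,

$$\|R^a1-XR^a1\|'=\|(R^aX-XR^a)1\|'\le Ca/\tau_q'\to0$$

in probability. So the distances of $(v-\mathrm i)^{-a}$ and of its conjugate from $\Pi_q$ tend to zero.

These functions and the constants span an algebra which is dense in $L^2(\nu)$, by the Stone–Weierstrass theorem. The law of large numbers now shows that the distance $D'$ of $g$ from $\Pi_q$, in the norm $\|\cdot\|'$, tends to zero in probability.

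Let $e'$ be the residual at $U$ of the fit to $g$ on the enlarged sample. By exchangeability,

$$\mathrm E\min(|e'|^2,1)\le \mathrm E\min(D'^2,1)\to0.$$

The leave-one-out identity $g(U)-s(U)=e'/(1-h)$ completes the proof. ∎

**Lemma 3** *Let $u_0$ be a Lebesgue point of $f$ with $f(u_0)>0$, and let $m_0$ be the indicator of $(u_0,\infty)$. Let the real polynomials $\varphi_n\in\Pi_{q_n}$ and the indices $q_n\le n-1$ be functions of the sample, with $\|\varphi_n\|_n\le1$. If $\varphi_n(U)-m_0(U)\to0$ in probability, then $\tau_{q_n}\to\infty$ in probability.*

**Proof.** Fix $M$. By Lemma 4 and Cauchy's estimate there is a non-random $\eta>0$ such that, on the event $\{\tau_{q_n}\le M\}$,

$$|\varphi_n(v)-\varphi_n(u_0)|\le1/6\quad\text{for }|v-u_0|\le\eta.$$

On this event, $|\varphi_n-m_0|\ge1/3$ throughout one of the intervals $(u_0-\eta,u_0)$ and $(u_0,u_0+\eta)$. Both have positive $\nu$-measure, so $\mathrm P\{\tau_{q_n}\le M\}\to0$. ∎

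These lemmas lead to the two main results.

**Theorem 1** *Let $f$ be any density. The following statements are equivalent.*

*(i) For every admissible system, $\hat\mu(u)\to\alpha m(u)+\beta$ in probability at $\nu$-almost every $u$.*

*(ii) $T(n)\to\infty$ and $T(n)/n\to0$.*

**Proof.** Assume (ii). Let $u$ be good and a Lebesgue point of $f$, $mf$ and $m^2f$. By (6), the last term of (4) is $O_P(\sqrt{T/n})$. By (6) and the Cauchy–Schwarz inequality, with probability tending to one the square of the first term is at most

$$CT\int\frac{[\mu(v)-\mu(u)]^2}{1+T^2\delta^2(v)}\,d\nu_n(v).$$

The expectation of this expression does not exceed

$$C\int\frac{T}{1+T^2(v-u)^2}\,[\mu(v)-\mu(u)]^2f(v)\,dv+\frac CT .$$

This tends to zero, since it contains the Poisson integral of an integrable function whose Lebesgue value at $u$ is zero. Thus (i) holds.

Assume (i). By dominated convergence, $\hat\mu(U)-\mu(U)\to0$ in probability for every admissible system. First take $Y_{j+1}=m_0(U_j)$. Then $\|\hat\mu\|_n\le1$, and (3) contains only indices with $\tau_k<2T$. Lemma 3 gives $T\to\infty$.

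Next take $m=0$ and standard Gaussian white noise. Given the inputs and $U$, the variable $\hat\mu(U)$ is centered normal with variance $\|\Phi\|_n^2/n$. This variance must tend to zero in probability. Suppose that $T\ge\varepsilon n$ along a subsequence. With the constants of Lemma 6, put $q=\lfloor\min(c_0,\varepsilon/C_0)\,n\rfloor$. With probability tending to one, $\tau_q\le T$, so that $\|\Phi\|_n^2\ge K_q(U)$. This contradicts (8). ∎

**Theorem 2** *Let $f$ be any density. The following statements are equivalent.*

*(i) For every admissible system, $\tilde\mu(U)-\mu(U)\to0$ in probability.*

*(ii) $q(n)/n\to0$, and $\tau_{q(n)}\to\infty$ in probability.*

**Proof.** For (1) at the point $U$ we have $\|\Phi\|_n^2=K_q(U)$. Hence (ii) implies (i) by (4), (8) and Lemma 2.

Conversely, assume (i). The system with $m=0$ and Gaussian white noise gives $K_q(U)/n\to0$ in probability, so $q/n\to0$ by (8). The system $Y_{j+1}=m_0(U_j)$ gives $\tau_q\to\infty$ by Lemma 3. ∎

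## 5. PARTICULAR INPUTS

We call the ordinary fit *consistent* if statement (i) of Theorem 2 holds. We now express the condition on $\tau_q$ in terms of the degree.

**Corollary 1** *For every density, the ordinary fit is consistent if $q/n\to0$ and there are numbers $S=S(n)\ge1$ such that*

$$n\,\mathrm P\{|U|>S\}\le q/8,\qquad q/S\to\infty. \tag{9}$$

*In particular, it is consistent if $q(n)=\lceil\sqrt n+8n\,\mathrm P\{|U|>n^{1/3}\}\rceil$ for large $n$.*

**Proof.** By Chebyshev's inequality, with probability tending to one at most $q/4$ inputs lie outside $[-S,S]$. Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k=\lfloor q/2\rfloor$. Then

$$p(v)=\mathrm{Ch}_k(v/S)\prod_{|U_j|>S}\big(1-v^2/U_j^2\big)$$

belongs to $\Pi_q$, and $|p|\le1$ at every sample point. Moreover,

$$|p(\mathrm i)|\ge|\mathrm{Ch}_k(\mathrm i/S)|\ge\sinh\big(k\operatorname{arsinh}(1/S)\big)\to\infty.$$

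By (2), $\tau_q\to\infty$ in probability. ∎

**Corollary 2** *Let $\nu$ have all moments and be determined by them, as are bounded, Gaussian and exponential laws. The ordinary fit is consistent if and only if $q\to\infty$ and $q/n\to0$.*

**Proof.** For fixed $k$, $\tau_k$ converges almost surely to the corresponding finite quantity for $\nu$. By the determinacy test [1], these quantities tend to infinity with $k$. Since $\tau_k$ increases with $k$, we have $\tau_q\to\infty$ in probability exactly when $q\to\infty$. ∎

For static systems with white noise, sufficiency in Corollary 2 is close to the results of [7, 15]. The next two corollaries concern inputs for which polynomial approximation in $L^2(\nu)$ is unavailable.

**Corollary 3** *Let $\gamma>0$, and let $|v|^{1+\gamma}f(v)$ lie between two positive constants for all large $|v|$. The ordinary fit is consistent if and only if*

$$\frac{q(n)}{n^{1/(1+\gamma)}}\to\infty\quad\text{and}\quad\frac{q(n)}n\to0. \tag{10}$$

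**Proof.** Under (10), condition (9) holds with $S=C(n/q)^{1/\gamma}$.

For necessity, put $N=n^{1/(1+\gamma)}$ and suppose that $q\le MN$ along a subsequence, where $M\ge1$. Let $f(v)\ge c|v|^{-1-\gamma}$ for $|v|\ge v_0$. For $0<\varepsilon\le1$ put $S=\varepsilon N$ and $T=MN$. The variables $U_j/S$ have density at least $cS(S|v|)^{-1-\gamma}$ for $|v|\ge v_0/S$. They therefore satisfy hypothesis (14) of Lemma 8 with $E=\mathbb R$, $u=0$ and

$$b=\max(1+\gamma,\ v_0M/\varepsilon),\qquad\theta=cS,\qquad\lambda=c\,2^{-1-\gamma}\varepsilon^{-\gamma}/M.$$

The failure probability in that lemma does not depend on $b$. Fix $\varepsilon$ so small that it is at most $1/2$.

Apply the lemma to $\varphi(z)=p(Sz)$, $p\in\Pi_q$, with $\eta=1/S$. Here $\deg\varphi\le T$, while $T\eta$ and $T/\theta$ do not depend on $n$. So, with probability at least $1/2$, we have $|p(\mathrm i)|\le C\|p\|_n$ for all $p\in\Pi_q$. Hence $\tau_q$ does not tend to infinity in probability. ∎

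The Cauchy law has $\gamma=1$. For this input, every degree satisfying the customary condition $q^2/n\to0$ makes the fit inconsistent.

**Corollary 4** *Let $\gamma>0$, let $f$ vanish on $(-\infty,0)$, and let $v^{1+\gamma}f(v)$ lie between two positive constants for all large $v$. The ordinary fit is consistent if and only if*

$$\frac{q(n)}{n^{1/(1+2\gamma)}}\to\infty\quad\text{and}\quad\frac{q(n)}n\to0.$$

**Proof.** For sufficiency, repeat the proof of Corollary 1 with $S=C(n/q)^{1/\gamma}$ and

$$p(v)=\mathrm{Ch}_k(1-2v/S)\prod_{U_j>S}(1-v/U_j).$$

We have $1-2\mathrm i/S=\cosh w$ with $\operatorname{Re}w\sim\sqrt{2/S}$. Hence $|p(\mathrm i)|\ge\sinh(k\operatorname{Re}w)$, and this tends to infinity because $q/\sqrt S\to\infty$.

For necessity, attach independent symmetric signs to $\sqrt{U_j}$. The new sample has density $|x|f(x^2)$, which satisfies the hypothesis of Corollary 3 with $2\gamma$ in place of $\gamma$. Suppose that $q=O(n^{1/(1+2\gamma)})$ along a subsequence. The preceding proof bounds $\tau_{2q}$ for the new sample with probability at least $1/2$. Lemma 4, applied to $p(x^2)$ at $x=e^{\mathrm i\pi/4}$, then bounds $\tau_q$ for the original sample. ∎

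**Corollary 5** *Let $f$ be any density vanishing outside a compact interval, on which $m$ has Hölder smoothness of order $s>0$. Let $T$ and $q$ tend to infinity and be $o(n)$. At $\nu$-almost every $u$,*

$$\hat\mu(u)-\mu(u)=\bar Z_n+O_P\big(T^{-s}+\sqrt{T/n}\big), \tag{11}$$

$$\tilde\mu(u)-\mu(u)=\bar Z_n+O_P\big(q^{1/2-s}+\sqrt{q/n}\big). \tag{12}$$

**Proof.** Let $u$ be a good Lebesgue point of $f$. Suppose that a kernel $\Phi$ reproduces $\Pi_k$. By Jackson's theorem, the first term of (4) is then at most $Ck^{-s}(1+\int|\Phi|\,d\nu_n)$ in modulus.

For (3), Lemma 6 allows $k=\lfloor T/C_0\rfloor$ with probability tending to one. By (6), with probability tending to one,

$$\Big(\int|\Phi|\,d\nu_n\Big)^2\le CT\int\frac{d\nu_n}{1+T^2\delta^2},$$

and the right side has bounded expectation. This gives (11).

For (1) take $k=q$. Inequality (5) with $S=q$ gives $\|\Phi\|_n^2=K_q(u)=O_P(q)$, and (12) follows. ∎

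If $\bar Z_n=O_P(n^{-1/2})$, the choice $T=n^{1/(2s+1)}$ in (11) gives Stone's rate $n^{-s/(2s+1)}$ [19], however rough the density is. For $s>1/2$, (12) shows that the ordinary fit converges in probability almost everywhere whenever $q\to\infty$ and $q/n\to0$.

## CONCLUSIONS

Orthogonalizing polynomials on the sample and measuring their complexity by $\tau_k$ gives one algorithm for all input densities. It recovers every square integrable characteristic almost everywhere, under a condition that cannot be weakened. Ordinary polynomial fitting is also consistent for every density when its degree is suitably chosen. For heavy tails this requires a lower bound on the growth of the degree as well as an upper one.

All convergence statements are in probability. For the ordinary fit, convergence at almost every fixed point has been proved only for bounded inputs and smoothness greater than $1/2$.

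## APPENDIX

### A ORTHOGONAL POLYNOMIALS ON A SAMPLE

Lemmas 4 and 5 hold for every set of distinct sample points.

**Lemma 4** *For each $L\ge1$ there is $c_L$, depending only on $L$, such that $K_q(z)\le\exp\{c_L(1+\tau_q)\}$ for $|z|\le L$ and $q\le n-1$.*

**Proof.** By the Christoffel–Darboux formula there are real polynomials $A$ and $B$ with

$$K_q(z)\operatorname{Im}z=\operatorname{Im}\big(A(z)\overline{B(z)}\big).$$

The right side is unchanged by a real linear transformation of $(A,B)$ with determinant one. Since $A(\mathrm i)/B(\mathrm i)$ lies in the upper half plane, we may assume that $A(\mathrm i)=\mathrm iB(\mathrm i)$. Then

$$|A+\mathrm iB|^2=|A-\mathrm iB|^2+4K_q(z)\operatorname{Im}z\ge4K_q(z)\operatorname{Im}z,$$

with equality at $z=\mathrm i$.

As $K_q\ge1$, the function $\log|A+\mathrm iB|^2$ is positive and harmonic for $\operatorname{Im}z>1/4$. At $\mathrm i$ it equals $\tau_q+\log4$. Harnack's inequality proves the bound at the points $x+\mathrm iL$, $|x|\le L$. Finally, $K_q(x+\mathrm iy)$ is non-decreasing in $|y|$, because all zeros of each $p_k$ are real. ∎

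**Lemma 5** *For $1\le l\le n-1$, in the space $L^2(\nu_n)$,*

$$\operatorname{dist}\big(1/(v-\mathrm i),\ \Pi_{l-1}\big)\le e^{-\tau_l/2}. \tag{13}$$

*Let $R$ be multiplication by $1/(v-\mathrm i)$, and define $X$ by $Xp_k=\chi(\tau_k/T)p_k$. Then $\|RX-XR\|\le C/T$, with an absolute constant $C$.*

**Proof.** By (2) there is $p\in\Pi_l$ with $p(\mathrm i)=1$ and $\|p\|_n=e^{-\tau_l/2}$. The polynomial $(1-p(v))/(v-\mathrm i)$ proves (13).

For integers $a\ge0$, let $Q_a$ be the projection on the span of those $p_k$ for which $a\le\tau_k<a+1$. We claim that

$$\|Q_aRQ_b\|\le e^{(1-|a-b|)/2}.$$

This is clear if $a=b$, or if either projection vanishes. Let $a>b$, let $l$ be the first index belonging to $Q_a$, and let $p$ be a unit vector in the range of $Q_b$. Then $Rp$ differs from $p(\mathrm i)/(v-\mathrm i)$ by a member of $\Pi_{l-1}$, and $|p(\mathrm i)|\le e^{(b+1)/2}$. So (13) proves the claim. For $a<b$, apply the same argument to $R^*$, with $-\mathrm i$ in place of $\mathrm i$.

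Put $X'=\sum_a\chi(a/T)Q_a$. Since $\chi$ has Lipschitz constant one, $\|X-X'\|\le1/T$. Summing over the block diagonals $a-b=d$ gives

$$\|RX'-X'R\|\le\frac1T\sum_{d\in\mathbb Z}|d|\,e^{(1-|d|)/2}.\qquad\blacksquare$$

**Lemma 6** *For every density there are $c_0\in(0,1/2)$ and $C_0>0$ such that, with probability tending to one, $\tau_k\le C_0k$ for all $k\le c_0n$.*

**Proof.** Consider the event that $|\nu_n(A)-\nu(A)|>1/4$ for some union $A$ of at most $c_0n$ intervals. By the Vapnik–Chervonenkis inequality and Sauer's lemma [5], its probability is at most $8(e/(2c_0))^{2c_0n}e^{-n/512}$. This tends to zero for small $c_0$. We work outside this event.

Let $1\le k\le c_0n$, and let $p\in\Pi_k$ be real with $\|p\|_n\le1$. The set $A=\{|p|\le2\}$ is a union of at most $k$ intervals, and $\nu_n(A)\ge3/4$. So $\nu(A)\ge1/2$. Hence $|A\cap[-L,L]|\ge\eta$, where $L$ and $\eta>0$ depend only on $f$.

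Choose $x_0,\dots,x_k$ in $A\cap[-L,L]$ with $|x_j-x_l|\ge|j-l|\eta/k$. Lagrange's formula gives

$$|p(\mathrm i)|\le2\sum_{j=0}^k\frac{(1+L)^k(k/\eta)^k}{j!\,(k-j)!}\le2\Big(\frac{2e(1+L)}\eta\Big)^k .$$

For complex polynomials, treat the real and imaginary parts separately and use (2). ∎

### B A SAMPLING INEQUALITY

A point $u$ is *regular* for a Borel set $E\subset\mathbb R$ if there are a compact set $F\subset[u-1,u+1]$, a number $0<r_0\le1/10$, and a bounded probability density $\rho$ vanishing off $F$, such that:

(a) $|E\cap[t,t+r]|\ge r/2$ and $|E\cap[t-r,t]|\ge r/2$ for all $t\in F$ and $0<r\le r_0$;

(b) $|F\cap[u-r,u+r]|\ge r$ for $0<r\le r_0$;

(c) the potential $V(z)=\int\log|z-y|\,\rho(y)\,dy$ attains its minimum over $\mathbb C$ at $u$.

**Lemma 7** *Almost every point of $E$ is regular for $E$. Every point is regular for $\mathbb R$.*

**Proof.** By the theorems of Lebesgue and Egorov, $E$ is, up to a null set, a countable union of compact sets $F$ which have positive measure, have diameter at most one, and satisfy (a) with some $r_0$. Fix such an $F$. At almost every $u\in F$, condition (b) holds after decreasing $r_0$.

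Let $\Lambda>1/|F|$. The probability densities with $0\le\rho\le\Lambda1_F$ form a weakly compact subset of $L^2(F)$. On this set the functional

$$\iint\log|x-y|\,\rho(x)\rho(y)\,dx\,dy$$

is weakly continuous, since its kernel is square integrable. Let $\rho$ maximize it. Its potential $V$ is continuous, is harmonic off the support of $\rho$, and tends to infinity at infinity. So its minimum $c$ over $\mathbb C$ is attained on that support.

We claim that $V=c$ almost everywhere on $F\cap\{\rho<\Lambda\}$. Otherwise, for some $\varepsilon>0$, the set $F\cap\{\rho\le\Lambda-\varepsilon,\ V\ge c+2\varepsilon\}$ has positive measure. The set $\{V<c+\varepsilon\}$ has positive $\rho$-mass. Moving a small mass $\eta$ from the second set to the first increases the functional by at least $2\varepsilon\eta-O(\eta^2)$, a contradiction.

Thus (c) holds on $F$ outside a set of measure at most $|\{\rho=\Lambda\}|\le1/\Lambda$. Letting $\Lambda\to\infty$ proves the first assertion. The second follows by translation. ∎

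**Lemma 8** *Let $u$ be regular for $E$, and let $b\ge0$. There are a constant $C=C(E,u,b)$ and a function $\zeta$, depending only on $E$ and $u$, with $\zeta(\lambda)\to0$ as $\lambda\to\infty$, for which the following holds. Let $T\ge C$ and $\theta,\lambda>0$. Let $\nu_n$ be the empirical measure of $n$ independent variables with a common density satisfying*

$$f(v)\ge\max\Big\{\frac{\lambda T}n,\ \frac\theta{(1+T|v-u|)^b}\Big\}\quad\text{for } v\in E,\ \ \frac bT\le|v-u|\le2. \tag{14}$$

*Then, with probability at least $1-\zeta(\lambda)$, all polynomials $\varphi$ and all $0\le\eta\le1$ satisfy*

$$|\varphi(u+\mathrm i\eta)|\le Ce^{CT\eta}\Big[\Big(\frac T\theta\int_{u-2}^{u+2}|\varphi|^2d\nu_n\Big)^{1/2}+e^{-T}\max_{|z-u|=2}|\varphi(z)|\Big]. \tag{15}$$

*If $\deg\varphi\le T$, the last term in brackets can be omitted.*

**Proof.** Take $u=0$. We construct a potential $H$ and examine a point where $|\varphi|e^{-H}$ is largest. Near that point $\varphi$ cannot be small at many sample points. The growth of $H$ away from zero compensates for the random holes in the sample.

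*Step 1: the potential.* The function $G=V-V(0)$ is non-negative. By the minimum principle it is positive off $F$. Choose $A\ge1$ such that $AG\ge1$ on $|z|=2$. For $0<\sigma\le1/2$ put

$$\psi(z)=\int_F\log|1-z/y|\;T(1+T|y|)^{\sigma-1}\,dy .$$

We claim that, for a small $\sigma$ independent of $T$,

$$\psi(z)\ge(T|\operatorname{Re}z|)^\sigma-C\qquad\text{for }|z|\le2. \tag{16}$$

Since $\psi(z)\ge\psi(\operatorname{Re}z)$, it suffices to take $z=x$ real. The integral of the negative part of the integrand is at most

$$(T|x|)^\sigma\int_{1/2}^\infty\log^-|1-1/s|\;s^{\sigma-1}ds\le c_1(T|x|)^\sigma,$$

where $c_1$ is absolute. Choose $B\ge2/r_0$ with $\log(B-1)\ge4(c_1+1)$, and then choose $\sigma$ with $B^\sigma\le2$.

If $T|x|<B$, then $(T|x|)^\sigma\le2$ and (16) is immediate. Otherwise put $r=|x|/B$, so that $1/T\le r\le r_0$. By (b), the points with $|y|\le r$ contribute at least

$$\log(B-1)\,Tr\,(2Tr)^{\sigma-1}\ge(c_1+1)(T|x|)^\sigma.$$

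This proves (16).

Let $H=ATG+\psi$. Then

$$H(z)=\text{const}+\int\log|z-y|\,\omega(y)\,dy,$$

where $0\le\omega\le\Lambda T1_F$, $\Lambda=1+A\sup\rho$, and $\int\omega>T$. We have $H(0)=0$, and

$$H(\mathrm i\eta)\le\pi\Lambda T\eta,\qquad H\ge T-C\ \text{ on }|z|=2,\qquad H(t)\ge(T|t|)^\sigma-C\ \text{ on }F. \tag{17}$$

The first bound follows from $\frac12\int\log(1+\eta^2/y^2)\,dy=\pi\eta$.

For every real $t$ and $r>0$ there is a real $a$ such that

$$H(z)-H(t)\le a\operatorname{Re}(z-t)+4\Lambda Tr\qquad\text{for }|z-t|\le r. \tag{18}$$

Indeed, the left side is $\int\log|1-w|\,\omega(y)\,dy$, where $w=(z-t)/(y-t)$. For $|y-t|\le r$ use $\log|1-w|\le\log(1+r/|y-t|)$. For other $y$ use $\log|1-w|\le-\operatorname{Re}w+|w|^2/2$.

*Step 2: the random event.* Define $c$ by $e^{660\Lambda c}=3/2$, and put $\ell=c/T$. Divide the line into cells $I_j=[j\ell,(j+1)\ell)$. For each cell meeting $F$, let

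$$k_j=\big\lceil(1+|j|)^{\sigma/2}+2b/c\big\rceil .$$

Since $|j|\le1+T/c$, we have $33k_j\ell\le r_0$ once $T\ge C$.

Let $E'=E\setminus(-b/T,b/T)$. Call a cell $I$ *thick* if $|E'\cap I|\ge\ell/4$. Call a thick cell *full* if $\nu_n(I)\ge\frac12\int_If$.

Consider the $32k_j$ cells immediately to the right of $I_j$, or those immediately to its left. By (a), the part of $E'$ in these cells has measure at least $(16k_j-1-k_j)\ell\ge14k_j\ell$. Cells that are not thick account for at most $8k_j\ell$. So at least $6k_j$ of the cells are thick.

If fewer than $2k_j$ are full, then some $4k_j$ thick cells together contain less than half of their expected number of sample points. By (14), that expected number is at least $c\lambda k_j$. By Chernoff's bound and a union bound over the choice of cells, this has probability at most $(2^{32}e^{-c\lambda/8})^{k_j}$. Put

$$\zeta(\lambda)=\min\Big\{1,\ 2\sum_{j\in\mathbb Z}\big(2^{32}e^{-c\lambda/8}\big)^{(1+|j|)^{\sigma/2}}\Big\}.$$

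This function does not depend on $b$, and tends to zero as $\lambda\to\infty$. With probability at least $1-\zeta(\lambda)$, every cell $I_j$ meeting $F$ has $2k_j$ full cells among its $32k_j$ neighbours on each side. We work on this event.

*Step 3: the maximum.* Let $J=\int_{-2}^2|\varphi|^2d\nu_n$, and let $M$ be the maximum of $|\varphi|e^{-H}$ on $|z|\le2$. Since $\log|\varphi|-H$ is subharmonic off $F$, this maximum is attained on the circle or on $F$. In the first case, (17) gives $M\le Ce^{-T}\max_{|z|=2}|\varphi|$.

If $\deg\varphi\le T$, take the maximum over $\mathbb C$ instead. Then $|\varphi|e^{-H}$ vanishes at infinity, so the maximum is attained on $F$.

It remains to treat a maximum at $t\in F\cap I_j$. Put $k=k_j$ and $r=33k\ell$. Apply (18) with radius $5r\le1/2$, and let $g(z)=\varphi(z)e^{-a(z-t)}$. Maximality gives

$$|g(z)|\le e^{20\Lambda Tr}|g(t)|=(3/2)^k|g(t)|\qquad\text{for }|z-t|\le5r.$$

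On at least one side of $t$ on the real line we have $|g|\le|\varphi|$. On that side choose $k$ pairwise non-adjacent full cells among the $32k$ neighbours of $I_j$. In each, choose the sample point $x_l$ at which $|\varphi|$ is smallest. These points are within $r$ of $t$ and at least $\ell$ apart. By (14),

$$|g(x_l)|^2\le\frac{8\,[1+T(|t|+r)]^b}{\ell\theta}\,J\le C(1+|j|)^b\,\frac{TJ}\theta .$$

Let $Lg$ be the polynomial of degree less than $k$ interpolating $g$ at $x_1,\dots,x_k$. Hermite's remainder formula gives

$$|g(t)-Lg(t)|=\Big|\frac1{2\pi\mathrm i}\oint_{|z-t|=5r}\frac{g(z)}{z-t}\prod_{l=1}^k\frac{t-x_l}{z-x_l}\,dz\Big|\le\Big(\frac38\Big)^k|g(t)|\le\frac{|g(t)|}2 .$$

Lagrange's formula gives $|Lg(t)|\le(33k)^k\max_l|g(x_l)|$. Together with (17), these bounds yield

$$M=|g(t)|e^{-H(t)}\le C\,(33k)^k(1+|j|)^{b/2}\,e^{-(T|t|)^\sigma}\sqrt{TJ/\theta}.$$

Now $T|t|\ge c(|j|-1)$, while $k_j\log(33k_j)=o(|j|^\sigma)$. Hence $M\le C\sqrt{TJ/\theta}$, uniformly in $j$.

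In every case $|\varphi(\mathrm i\eta)|\le Me^{H(\mathrm i\eta)}$, and (15) follows from (17). ∎

### C HAMMERSTEIN SYSTEM

The weights of both algorithms depend on all the inputs, and these inputs also drive the dynamics. The next lemma controls this dependence.

**Lemma 9** *Let the real weights $w_j=w(U_j,\nu_n)$ satisfy $\sum_{j=1}^nw_j=1$, and put $|w|^2=\sum_jw_j^2$. For an admissible system and $n\ge4$,*

$$\mathrm E\Big\{|w|^{-2}\Big(\sum_{j=1}^nw_j[Y_{j+1}-\mu(U_j)]-\bar Z_n\Big)^2\Big\}\le C,$$

*where $C$ does not depend on $n$ or on the function $w$.*

**Proof.** Put $W_j=m(U_j)-\mathrm E\,m(U_0)$ and $v_j=w_j-1/n$. Then $\sum_jv_j=0$, $|v|\le|w|$ and $|w|^2\ge1/n$. The expression in parentheses equals

$$\sum_jv_jZ_{j+1}+\sum_{d\ge1}\kappa_{d+1}\Big(\frac1n\sum_jW_{j-d}+\sum_jv_jW_{j-d}\Big).$$

By Minkowski's inequality, it suffices to bound the second moment of each of the three terms summed over $j$, divided by $|w|$, uniformly in $d$. For $n^{-1}\sum_jW_{j-d}$ this follows from independence and $|w|^{-2}\le n$.

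Condition on $\nu_n$, on the noise, and on the inputs $U_j$ with $j\le0$. Write $\mathrm E_*$ for the conditional expectation. The order of the sample is then a uniform random permutation, and $|v|$ and $|w|$ are fixed. For conditionally fixed numbers $c_j$,

$$\mathrm E_*\Big(\sum_jv_jc_j\Big)^2\le\frac{|v|^2}{n-1}\sum_jc_j^2 .$$

This deals with $\sum_jv_jZ_{j+1}$, and with the terms $j\le d$ of $\sum_jv_jW_{j-d}$.

Split the remaining indices $d<j\le n$ into two classes according to the parity of $\lfloor j/d\rfloor$. Within a class $\mathcal J$, the pairs $\{j,j-d\}$ are disjoint. Hence

$$\mathrm E_*\Big(\sum_{j\in\mathcal J}v_jW_{j-d}\Big)^2\le n\,\mathrm E_*v_1^2W_2^2+n^2\,|\mathrm E_*v_1v_2W_3W_4|. \tag{19}$$

Put $|W|^2=\sum_{j=1}^nW_j^2$. The first expectation on the right is at most $|v|^2|W|^2/(n(n-1))$.

For the second, fix distinct indices $k$ and $l$. The sum of $v_av_b$ over distinct $a,b\notin\{k,l\}$ equals

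$$(v_k+v_l)^2-(|v|^2-v_k^2-v_l^2),$$

which has modulus at most $2|v|^2$. Since $(\sum_j|W_j|)^2\le n|W|^2$, we get

$$|\mathrm E_*v_1v_2W_3W_4|\le\frac{2|v|^2|W|^2}{(n-1)(n-2)(n-3)} .$$

Thus (19) is at most $C|v|^2|W|^2/n$. Dividing by $|w|^2$ and using $\mathrm E|W|^2=n\,\mathrm EW_0^2$ completes the proof. ∎
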